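# Distributed Dual Averaging with the Optimal Network Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*— Push-sum distributed dual averaging minimizes an average of $n$ convex functions over a directed network with error $O(T^{-1/2})$ after $T$ rounds. The constant in this bound is proportional to the largest local Lipschitz constant and can be exponential in $n$. We determine the best dimension-free constant in the Euclidean setting, exactly and on every strongly connected directed graph, in terms of both the local Lipschitz constant and that of the average. A new dual averaging method attains it, and no randomized algorithm does better. When only the average is known to be $L_0$-Lipschitz and a solution has norm at most $r$, accuracy $\epsilon$ takes $(1+o(1))\,\sigma(G)(rL_0/\epsilon)^2$ rounds, where $\sigma(G)$ depends only on the graph. We prove that $\sigma\sim n/\ln n$ on the path and the two-way ring, and that $\sigma\sim n\ln\ln n/(2\ln n)$ on the one-way ring. Thus the best previous dimension-free factor, the diameter, can be beaten by an unbounded ratio, and one-way communication on a ring has an unbounded relative cost.**

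## I. Introduction

This paper finds the optimal leading constant for non-smooth convex optimization over a directed network. The objective is $f=\frac1n\sum_i h_i$, and only node $i$ can evaluate $h_i$. Our starting point is the theorem of Tsianos, Lawlor and Rabbat [1] on Push-Sum Distributed Dual Averaging (PS-DDA), which extends [2] to column stochastic protocols. If every $h_i$ is $L$-Lipschitz, their bound is

$$f(\hat x_j(T))-f(x^*)\le 2RL\sqrt{1+\frac{8+4n}{c\sqrt{\pi^*}(1-\sqrt{\lambda_2})}}\;\frac1{\sqrt T}.\tag{1}$$

Here $R$ measures the size of $x^*$, $c$ is a lower bound on the push-sum weights, $\pi^*$ is the least stationary probability, and $\lambda_2$ measures the speed of mixing.

Later work treated push-sum methods on time-varying graphs [3], [4]. For smooth problems, the dependence on $\pi^*$, which can be exponentially small, was made logarithmic in [5]. For Lipschitz functions and balanced protocols, the methods of [6]–[8] have a leading term $O(RL/\sqrt T)$ that does not involve the network.

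However, $L$ can be far larger than the Lipschitz constant $L_0$ of $f$. Scaman et al. [7] study rates in terms of $L_0$ on strongly connected directed graphs of diameter $D$. Collecting a subgradient of $f$ before every step gives $O(RL_0\sqrt{D/T})$. Their smoothing method improves on this when the dimension is small, and their lower bound has leading term $\Omega(RL_0/\sqrt T)$. They leave the optimal rate open. Lower bounds for parallel optimization [9], [10] do not settle it, because a node can make adaptive queries while messages travel. To our knowledge, the best published dimension-free leading term is therefore of order

$$R\sqrt{\min\{L^2,\;DL_0^2\}/T}.\tag{2}$$

We replace the minimum in (2) by a number $\Gamma=\Gamma(G,L,L_0)$ that is never larger, and we prove that $\Gamma$ is optimal including its numerical factor (Theorem 1). We then find its exact asymptotics on paths and rings (Theorem 2). The gain over (2) is unbounded on these graphs, and polynomial on some clustered graphs. The optimal method uses the graph and forwards subgradients. We also give a simple variant that keeps the messages and general norms of PS-DDA, replaces $L$ by $L_0$ outside a logarithm, and depends only logarithmically on $\pi^*$.

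Section II gives the background and Section III defines $\Gamma$. Section IV presents the algorithm and the main theorem. Section V evaluates the constant, and Section VI treats delays and push-sum protocols. The proofs are in Sections VII and VIII, and Section IX concludes.

## II. Distributed Dual Averaging

Let $G=(V,E)$ be strongly connected, with $n\ge2$ nodes and diameter $D$. Node $i$ holds a convex function $h_i:\mathbb R^d\to\mathbb R$. We minimize $f=\frac1n\sum_i h_i$ over a closed convex set $\mathcal X$, and $x^*$ denotes a minimizer. Each $h_i$ is $L$-Lipschitz on $\mathbb R^d$ and $f$ is $L_0$-Lipschitz there, with $0<L_0\le L$. Put $\kappa=L/L_0$.

The constant $L_0$ also controls subgradients taken at different points:

$$\Big\|\frac1n\sum_i g_i\Big\|_*\le L_0\quad\text{for all }x_1,\dots,x_n\text{ and all }g_i\in\partial h_i(x_i).\tag{3}$$

Indeed, $f$ lies above an affine function with slope $\frac1n\sum_i g_i$ and below $f(0)+L_0\|x\|$.

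In each round, every node may query one value and subgradient of its own function, and may then send messages to its out-neighbours. Let $\delta(j,i)$ be the directed distance from $j$ to $i$ for $j\ne i$, and let $\delta(i,i)=1$. We call a node–round pair an *event* and write

$$(j,s)\prec(i,t)\iff t-s\ge\delta(j,i).$$

This relation is transitive. An *algorithm* chooses the query at event $e$ as any measurable function of a shared random seed and the oracle answers at events $e'\prec e$. After $T$ rounds, each node $j$ outputs a point $\hat x_j\in\mathcal X$.

Dual averaging uses a 1-strongly convex function $\psi\ge0$ with $\psi(x^*)\le R^2$. It maps a sum of subgradients $z$ and a step size $a$ to

$$\Pi(z,a)=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle z,x\rangle+\frac1a\psi(x)\Big\}.$$

We use the standard bound $\|\Pi(z,a)-\Pi(z',a)\|\le a\|z-z'\|_*$ from [2]. Except in Proposition 1 and Lemma 1, the norm is Euclidean and $\psi(x)=\frac12\|x\|^2$. Then $\|x^*\|\le r:=\sqrt2R$.

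## III. The Network Constant

An algorithm can exploit a correlation between two subgradients only if one is known before the other is queried. The following definition describes the correlations that remain. The entry $C_{ij}(u)$ plays the role of $\langle g_i(t+u),g_j(t)\rangle$.

A *kernel* on $G$ is a family of real $n\times n$ matrices $C(u)$, $u\in\mathbb Z$, with $C(-u)=C(u)^T$, such that

$$C_{ij}(u)=0\ \text{ for }u\ge\delta(j,i),\qquad \hat C(\omega):=\sum_uC(u)e^{-\mathrm i\omega u}\succeq0\ \text{ for all real }\omega.\tag{4}$$

Kernels form a convex cone. Define

$$S(C)=\sum_{i,j,u}C_{ij}(u),\qquad W(C)=\max_{\tau\in\mathbb Z^n}\sum_{i,j}C_{ij}(\tau_i-\tau_j),$$

and set

$$\Gamma=\max\Big\{\frac{S(C)}{n^2}:\ W(C)\le n^2L_0^2,\ \ C_{ii}(0)\le L^2\text{ for all }i\Big\},\tag{5}$$

$$\sigma(G)=\max\{S(C):\ W(C)\le1\}.\tag{6}$$

We record three facts.

- We have $C(u)=0$ for $|u|\ge D$. A gap larger than $D$ between consecutive sorted entries of $\tau$ can be shrunk to $D$ without changing the sum in $W$. So it suffices to consider $\tau\in\{0,\dots,nD\}^n$.
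- Taking all gaps equal to $D$ gives $\operatorname{tr}C(0)\le W(C)$.
- Since $\hat C_{ii}(\omega)=C_{ii}(0)$, we have $|\hat C_{ij}(\omega)|^2\le C_{ii}(0)C_{jj}(0)$.

Hence (5) and (6) are finite-dimensional convex programs with compact feasible sets. These facts also give

$$L_0^2\le\Gamma\le\min\{L^2,\ \sigma(G)L_0^2\},\qquad \Gamma=\sigma(G)L_0^2\ \text{ if }L\ge nL_0.\tag{7}$$

For the first inequality, take $C(0)=L_0^2\mathbf 1\mathbf 1^T$ and $C(u)=0$ otherwise.

## IV. Causally Weighted Dual Averaging

The algorithm runs in blocks. Each block has $N$ query rounds followed by $D-1$ rounds of communication only. Nodes forward all subgradients they learn, so every node knows the whole block when the next one begins. We take

$$N=\lceil(D^2T)^{1/5}\rceil,\qquad K=\lfloor T/(N+D-1)\rfloor\ \text{ blocks}.$$

*The weights.* Let $\Omega=V\times\{1,\dots,N\}$, and let $J$ be the $\Omega\times\Omega$ matrix with all entries $1/n^2$. For $\tau\in\{1,\dots,N\}^n$, let $m_\tau\in\mathbb R^\Omega$ equal $1/n$ at the events $(i,\tau_i)$ and zero elsewhere. Consider

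$$\Phi=\max\big\{\langle J,Z\rangle:\ Z\succeq0,\ \ Z_{ee'}=0\text{ if }e'\prec e,\ \ Z_{ee}\le L^2,\ \ m_\tau^TZm_\tau\le L_0^2\big\}.\tag{8}$$

A small multiple of the identity is strictly feasible, so strong duality holds and the dual is attained. This gives numbers $\alpha_\tau,\beta_e\ge0$ and a symmetric matrix $H$, supported on pairs related by $\prec$, such that

$$M:=\sum_\tau\alpha_\tau m_\tau m_\tau^T+\operatorname{diag}(\beta),\qquad M+H\succeq J,\qquad L_0^2\sum_\tau\alpha_\tau+L^2\sum_e\beta_e=\Phi.\tag{9}$$

Let $H_\prec$ retain the entries $H_{ee'}$ with $e'\prec e$, so that $H=H_\prec+H_\prec^T$. These matrices are computed once and do not depend on the functions.

*The updates.* All nodes keep the same vectors $y_{k,i}$, $i\in V$, with $y_{1,i}=0$. We view $y_k$ as an array on $\Omega$ whose entry at $(i,t)$ is $y_{k,i}$. In block $k$, the query at event $e$ is $x_e$, and $g_e$ is the returned subgradient:

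$$c_k=\Pi\Big(\sum_{l<k}\bar g_l+\tilde g_k,\ a\Big),\qquad \tilde g_k=\frac Nn\sum_iy_{k,i},\tag{10}$$

$$x_e=c_k+p_e,\qquad p=na\big(My_k-H_\prec(g-y_k)\big).\tag{11}$$

The vector $p_e$ uses $g_{e'}$ only for $e'\prec e$, so the query can be computed in time. At the end of the block, every node sets

$$\bar g_k=\frac1n\sum_eg_e,\qquad q_{k,i}=\sum_{t=1}^Np_{(i,t)},\qquad y_{k+1,i}=\operatorname{proj}_L(y_{k,i}-b\,q_{k,i}),\tag{12}$$

where $\operatorname{proj}_L$ projects onto the ball of radius $L$. The step sizes are

$$a=\frac r{\sqrt{K\Phi}},\qquad b=\frac{L_0^2}{3anN\Phi\sqrt K}.$$

Every node outputs $\hat x=\frac1K\sum_kc_k\in\mathcal X$.

Deriving a method from the multipliers of orthogonality constraints is an idea of Drori and Taylor [11] for centralized optimization. The prediction $\tilde g_k$ is the optimistic step of [12]. The vectors $y_{k,i}$ correct local drift, as do the dual variables of [6], [7] and the control variates of [13].

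**Theorem 1:** Let $G$ be any strongly connected directed graph, and let $0<L_0\le L$.

(a) If $\zeta:=n\kappa^2(D^3/T)^{1/5}\le1$, then in every dimension the algorithm (10)–(12) uses at most $T$ rounds and satisfies

$$f(\hat x)-f(x^*)\le(1+18\zeta)\,r\sqrt{\frac\Gamma T}.\tag{13}$$

(b) Let $T\ge1$ and $\eta\in(0,1)$. Let $d$ be sufficiently large, and let $\mathcal X$ be the ball of radius $r$ about the origin. For every algorithm there are admissible functions and subgradient oracles such that, at every node $j$,

$$\mathbb E f(\hat x_j)-f(x^*)\ge(1-\eta)\,r\sqrt{\frac\Gamma{T+2D-1}}.\tag{14}$$

The optimal coefficient of $T^{-1/2}$ is therefore exactly $R\sqrt{2\Gamma}$. By (7), it is always smaller than the coefficient in (1).

The theorem also covers the case in which no local constant $L$ is given. Spend $D$ rounds sharing subgradients $g_i^0\in\partial h_i(0)$, and subtract $\langle g_i^0-\frac1n\sum_jg_j^0,x\rangle$ from $h_i$. This leaves $f$ unchanged. By (3), two subgradients of $h_i$ differ by at most $2nL_0$, so the new functions are $(2n+1)L_0$-Lipschitz. By (7), the optimal dimension-free number of rounds for accuracy $\epsilon$ is then

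$$(1+o(1))\,\sigma(G)\,(rL_0/\epsilon)^2\qquad(\epsilon\to0).\tag{15}$$

## V. Evaluation on Specific Networks

The next theorem evaluates the factor in (15). Its asymptotic statements refer to $n\to\infty$.

**Theorem 2:**

(a) On the undirected path and on the two-way ring, $\displaystyle\sigma\sim\frac n{\ln n}$.

(b) On the one-way ring, $\displaystyle\sigma\sim\frac{n\ln\ln n}{2\ln n}$.

(c) Uniformly over connected undirected graphs, $\sigma\le(2+o(1))\,n/\ln n$.

(d) On every strongly connected directed graph, $D/(2+4\ln D)\le\sigma\le D$. On the square grid, $\sigma\ge D/16$.

The diameter thus does not determine the order of $\sigma$. Both ends of the range in (d) occur, one on the path and one on the grid. The diameters of the two rings differ by a factor of about two, yet the one-way ring needs about $\frac12\ln\ln n$ times as many rounds. By (a) and (c), the worst factor over undirected networks of size $n$ is $\Theta(n/\log n)$.

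Using $L$ and $L_0$ together can give a polynomial gain. Join two cliques by a path with $\ell$ interior nodes, and let $C$ be feasible in (5). For either clique $U$, take $\tau=0$ on $U$ and $\tau=D$ elsewhere. Since $C(0)\succeq0$, this gives $\mathbf 1_U^T\hat C(0)\mathbf 1_U=\mathbf 1_U^TC(0)\mathbf 1_U\le n^2L_0^2$. The triangle inequality for the seminorm defined by $\hat C(0)$ yields

$$\sqrt\Gamma\le2L_0+\ell L/n.$$

If $L=\sqrt\ell L_0$ and $n\ge\ell^{3/2}$, then $\Gamma\le9L_0^2$, whereas the minimum in (2) is $\ell L_0^2$.

## VI. Communication Delays and Push-Sum Protocols

The proof of Theorem 1 uses only that $\delta(i,i)=1$, that $1\le\delta\le D$, and the triangle inequality. It therefore applies when edges have fixed positive integer delays. In that case $\delta(j,i)$ is the least total delay from $j$ to $i\ne j$, and $D=\max\delta$.

If the nodes can only run push-sum, much of the improvement over (1) is still available through repeated mixing, a known device (see, e.g., [5]). Let $P$ be a primitive column stochastic matrix respecting $G$, with stationary distribution $\pi$. Choose a positive integer $B$ such that

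$$\big|[P^B]_{ij}-\pi_i\big|\le\frac{\pi_i}{16\kappa^2}\quad\text{for all }i,j.$$

Start from $z(1)=0$ and $w(1)=\mathbf 1$. With $g_i(k)\in\partial h_i(x_i(k))$, iterate

$$x_i(k)=\Pi\Big(\frac{z_i(k)}{w_i(k)},\frac R{L_0\sqrt{2k}}\Big),\quad z(k+1)=P^B\big(z(k)+g(k)\big),\quad w(k+1)=P^Bw(k).\tag{16}$$

**Proposition 1:** For any norm, the average $\hat x_j$ of the iterates available at node $j$ after $T$ rounds of (16) satisfies

$$f(\hat x_j)-f(x^*)\le RL_0\sqrt{8B/T}.$$

The proof is in the Appendix. It needs the local bounds and (3) only on $\mathcal X$, so it applies under the hypotheses of [1], at worst with $L_0=L$. Under the mixing estimate $|[P^t]_{ij}-\pi_i|\le\sqrt{\lambda_2^t/\pi^*}$ used there, one can take

$$B=\Big\lceil\frac{\ln\big(16\kappa^2(\pi^*)^{-3/2}\big)}{1-\sqrt{\lambda_2}}\Big\rceil.$$

## VII. Proof of Theorem 1

We begin with two lemmas. The first is the usual optimistic bound (cf. [12]), proved in the Appendix for completeness.

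**Lemma 1:** Let $a_1\ge\dots\ge a_K>0$, let $\bar g_k,\tilde g_k$ be arbitrary vectors, and let $c_k=\Pi(\sum_{l<k}\bar g_l+\tilde g_k,a_k)$. Then

$$\sum_{k=1}^K\langle\bar g_k,c_k-x^*\rangle\le\frac{\psi(x^*)}{a_K}+\sum_{k=1}^K\frac{a_k}2\|\bar g_k-\tilde g_k\|_*^2.$$

**Lemma 2:** $\Phi\le\Gamma N'$, where $N'=N+2n\kappa^2D$.

*Proof:* Write an optimal $Z$ in (8) as the Gram matrix of vectors $v_{i,t}$, and put $v_{i,t}=0$ for $t\notin\{1,\dots,N\}$. Define

$$C_{ij}(u)=\frac1{N'}\sum_t\langle v_{i,t+u},v_{j,t}\rangle.$$

The zero pattern of $Z$ gives the first condition in (4). The second holds because $N'\hat C(\omega)$ is the Gram matrix of the vectors $\sum_tv_{i,t}e^{-\mathrm i\omega t}$. Also $C_{ii}(0)\le L^2$ and $S(C)/n^2=\Phi/N'$.

For $\tau\in\{0,\dots,nD\}^n$,

$$\frac1{n^2}\sum_{i,j}C_{ij}(\tau_i-\tau_j)=\frac1{N'}\sum_t\Big\|\frac1n\sum_iv_{i,t+\tau_i}\Big\|^2.$$

At most $N$ values of $t$ put all the indices $t+\tau_i$ in $\{1,\dots,N\}$, and each contributes at most $L_0^2$ to the sum. At most $2nD$ values put some but not all of them there, and each contributes at most $L^2$. The right side is thus at most $L_0^2$, so $C$ is feasible in (5). ∎

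### A. The upper bound

Choose $\gamma_i\in\partial h_i(\hat x)$. For an event $e=(i,t)$ in any block, convexity gives

$$h_i(\hat x)-h_i(x^*)\le\langle g_e,x_e-x^*\rangle-\langle\gamma_i,x_e-\hat x\rangle.$$

Sum over all events and blocks, and use $\sum_k(c_k-\hat x)=0$. Suppressing the block index on $g$ and $p$, we obtain

$$\begin{aligned}KN\big(f(\hat x)-f(x^*)\big)\le{}&\sum_k\langle\bar g_k,c_k-x^*\rangle+\sum_k\frac1n\langle g-y_k,p\rangle\\&+\frac1n\sum_{k,i}\langle y_{k,i}-\gamma_i,q_{k,i}\rangle.\end{aligned}\tag{17}$$

Inner products of arrays are summed over $\Omega$. Write $M[g]=\langle g,Mg\rangle$, and similarly for $H$ and $J$. By (3) and (9), $M[g]\le\Phi$. Moreover $J[g-y_k]=\|\bar g_k-\tilde g_k\|^2$. Using (11) and $-H\preceq M-J$, we get

$$\begin{aligned}\frac1n\langle g-y_k,p\rangle&=a\langle g-y_k,My_k\rangle-\frac a2H[g-y_k]\\&\le a\langle g-y_k,My_k\rangle+\frac a2M[g-y_k]-\frac a2J[g-y_k]\\&=\frac a2\big(M[g]-M[y_k]-\|\bar g_k-\tilde g_k\|^2\big)\\&\le\frac a2\Phi-\frac a2\|\bar g_k-\tilde g_k\|^2.\end{aligned}$$

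The negative term cancels the error term of Lemma 1. The first two sums in (17) therefore total at most

$$\frac{r^2}{2a}+\frac{aK\Phi}2=r\sqrt{K\Phi}.\tag{18}$$

To bound the third sum, note that $\operatorname{tr}M\le\Phi/L_0^2$ by (9). The matrices $M$ and $M+H$ are positive semidefinite and have the same trace. Hence

$$2\|H_\prec\|_F^2=\|H\|_F^2\le\|M+H\|_F^2+\|M\|_F^2\le2(\operatorname{tr}M)^2.$$

So $M$ and $H_\prec$ have operator norm at most $\Phi/L_0^2$. The arrays $g$ and $y_k$ have norm at most $L\sqrt{nN}$. It follows that

$$\Big(\sum_i\|q_{k,i}\|^2\Big)^{1/2}\le\sqrt N\,\|p\|\le\Delta:=3an^{3/2}NL\Phi/L_0^2.$$

Since $\|\gamma_i\|\le L$, the projection step in (12) gives

$$2b\langle y_{k,i}-\gamma_i,q_{k,i}\rangle\le\|y_{k,i}-\gamma_i\|^2-\|y_{k+1,i}-\gamma_i\|^2+b^2\|q_{k,i}\|^2.$$

The third sum in (17) is therefore at most

$$\frac{L^2}{2b}+\frac{bK\Delta^2}{2n}=3rn\kappa^2N\sqrt\Phi.$$

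With $\lambda=n\kappa^2\ge2$, we have shown

$$f(\hat x)-f(x^*)\le r\sqrt{\frac\Phi{KN^2}}\Big(1+\frac{3\lambda N}{\sqrt K}\Big).\tag{19}$$

Finally, put $\nu=(D^2T)^{1/5}$, so that $\zeta=\lambda D/\nu=\lambda\nu^{3/2}/\sqrt T$. From $\zeta\le1$ we get

$$\nu\ge2,\qquad \nu\le N\le\tfrac32\nu,\qquad N+D-1\le\nu(1+\zeta/2),\qquad T/\nu\ge16/\zeta^2.$$

Thus

$$K\ge\frac T\nu\Big(\frac1{1+\zeta/2}-\frac{\zeta^2}{16}\Big)\ge\frac T{\nu(1+\zeta)}.$$

This gives $KN\ge T/(1+\zeta)$ and $3\lambda N/\sqrt K\le6.4\zeta$. Lemma 2 gives $\Phi\le\Gamma N(1+2\zeta)$. Substituting into (19) proves (13), because $\sqrt{(1+\zeta)(1+2\zeta)}\,(1+6.4\zeta)\le1+18\zeta$. ∎

### B. The lower bound

We use maxima of linear functions [14], hidden by a random rotation and small offsets as in [9], [10], [15]. The correlations between the functions of different nodes come from an optimal kernel $C$ in (5).

Put $T'=T+D$ and $Q=T+2D-1$. The matrix on $V\times\mathbb Z_Q$ with entries $\sum_{k\in\mathbb Z}C_{ij}(t-s+kQ)$ is real, symmetric and block circulant. Its Fourier blocks are $\hat C(2\pi l/Q)\succeq0$, so it is the Gram matrix of vectors $v_{i,t}\in\mathbb R^{nQ}$. For $1\le s,t\le T'$ and $k\ne0$ we have $|t-s+kQ|\ge D$. Hence $\langle v_{i,t},v_{j,s}\rangle=C_{ij}(t-s)$ in this range, and there

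$$\|v_{i,t}\|\le L,\qquad\Big\|\frac1n\sum_iv_{i,\tau_i}\Big\|\le L_0,\qquad v_{i,t}\perp v_{j,s}\ \text{ if }(j,s)\prec(i,t).\tag{20}$$

Let $v=\frac1n\sum_j\sum_{s\in\mathbb Z_Q}v_{j,s}$. The number $b_i=\langle v_{i,t},v\rangle=\frac1n[\hat C(0)\mathbf 1]_i$ does not depend on $t$. We have $\frac1n\sum_ib_i=\Gamma$ and $\|v\|^2=Q\Gamma$.

Let $O:\mathbb R^{nQ}\to\mathbb R^d$ be a uniformly random linear isometry. For $\varepsilon>0$, define

$$h_i(x)=\frac{L_0}{L_0+2\varepsilon T'}\max_{1\le s\le T'}\big\{\langle Ov_{i,s},x\rangle+2\varepsilon(T'-s)\|x\|\big\}.$$

Each $h_i$ is convex and $L$-Lipschitz. Their average is a maximum over $\tau$ of averaged pieces, so it is $L_0$-Lipschitz by (20). The oracle returns the gradient of the first maximizing piece, using $0$ as the subgradient of $\|x\|$ at the origin.

Consider an auxiliary run in which the oracle in round $t$ uses only the pieces $s\le t$. By induction and transitivity of $\prec$, the query $x_i(t)$ in this run depends only on the seed and on the vectors $Ov_e$ with $e\prec(i,t)$. For $t\le s\le T'$, the vector $v_{i,s}$ is orthogonal to all these $v_e$. Conditionally on the seed and those images, $Ov_{i,s}$ is therefore uniform on a sphere of radius at most $L$, in a subspace of dimension at least $d-nQ$. Chebyshev's inequality gives

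$$\Pr\big(|\langle Ov_{i,s},x_i(t)\rangle|>\varepsilon\|x_i(t)\|\big)\le\frac{L^2}{\varepsilon^2(d-nQ)}.$$

The same bound holds for $Ov_{i,T'}$ and each output $\hat x_j$, because $v_{i,T'}$ is orthogonal to all vectors with time index in $\{1,\dots,T\}$. Let $\mathcal A$ be the event that none of these at most $nT'^2+n^2$ exceptions occurs. Then $\Pr(\mathcal A)\to1$ as $d\to\infty$, uniformly over algorithms.

On $\mathcal A$, piece $t$ is at least as large at $x_i(t)$ as every later piece. The true and auxiliary runs therefore coincide, by induction on $t$. Before scaling, piece $T'$ shows that $h_i(\hat x_j)\ge-\varepsilon r$. At the feasible point $-rOv/\|v\|$, the unscaled $h_i$ is at most $-rb_i/\|v\|+2\varepsilon T'r$. So on $\mathcal A$, for all $j$,

$$f(\hat x_j)-f(x^*)\ge\frac{rL_0}{L_0+2\varepsilon T'}\Big(\sqrt{\Gamma/Q}-(2T'+1)\varepsilon\Big).$$

The error is nonnegative outside $\mathcal A$. Choose $\varepsilon$ small, then $d$ large, and fix an $O$ with $\Pr(\mathcal A\mid O)\ge\Pr(\mathcal A)$. This proves (14). ∎

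## VIII. Proof of Theorem 2

### A. Preliminaries

*Random lines.* Put $\chi(x)=(1-|x|)_+$. If $\beta$ is uniform on $[0,1)$, then for real $\alpha$ and integers $j,k,v$,

$$\Pr\big(\lfloor\alpha(j+k)+\beta\rfloor-\lfloor\alpha j+\beta\rfloor=v\big)=\chi(\alpha k-v).\tag{21}$$

For $k\ne0$, the integral of the right side over $\alpha\in\mathbb R$ is $1/|k|$. Averaging over slopes to obtain an inverse distance is also the idea of Kaufman's projection argument [16].

*Kernels from random shifts.* Let $U\subseteq V$, and let $(\theta_i)_{i\in U}$ be random integers that always satisfy $\theta_i-\theta_j<\delta(j,i)$. Put $C_{ij}(u)=\Pr(\theta_i-\theta_j=u)$ on $U\times U$, and zero elsewhere. This is a kernel, since $\hat C_{ij}(\omega)=\mathbb E\,e^{-\mathrm i\omega(\theta_i-\theta_j)}$ on $U\times U$. It has $S(C)=|U|^2$, so

$$\sigma\ge\frac{|U|^2}{\sum_{i,j\in U}p_{ij}},\qquad p_{ij}:=\max_u\Pr(\theta_i-\theta_j=u).\tag{22}$$

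*Monotonicity.* If the nodes of $G$ can be injected into those of $G'$ without decreasing any $\delta(j,i)$, then $\sigma(G)\le\sigma(G')$. Indeed, a kernel on $G$ extends by zero to a kernel on $G'$ with the same $S$ and $W$.

*Fejér's inequality.* A nonnegative trigonometric polynomial $\varphi$ of degree at most $\Lambda$, with constant coefficient $\varphi_0$, satisfies

$$\varphi(0)\le(\Lambda+1)\varphi_0.\tag{23}$$

This holds because $\varphi_0$ is the mean of $\varphi$ over the points $2\pi l/(\Lambda+1)$, $0\le l\le\Lambda$.

**Lemma 3:** Let $(e_m)$ be a real even sequence, supported on $|m|\le\Lambda$, whose Fourier transform is nonnegative. Then

$$e_0+\sum_{m\ge1}\frac{e_m}m\ge\frac{\ln\Lambda-1}\Lambda\sum_{m\in\mathbb Z}e_m.$$

*Proof:* The left side is $\sum_mb_me_m$, with $b_0=1$ and $b_m=1/(2|m|)$ otherwise. As in Pólya's criterion, second differences give

$$b_m=\sum_{l\ge1}w_l(l-|m|)_+,\qquad w_1=\frac14,\qquad w_l=\frac1{l(l^2-1)}\quad(l\ge2).$$

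The sequence $(l-|m|)_+$ has a nonnegative Fourier transform of degree $l-1$, with value $l^2$ at zero. Apply (23) to its product with the transform of $(e_m)$ to get

$$\sum_m(l-|m|)_+e_m\ge\frac{l^2}{\Lambda+l}\sum_me_m\ge0.$$

The claim follows from

$$\sum_{l\ge1}\frac{w_ll^2}{\Lambda+l}\ge\sum_{l\ge2}\frac1{l(\Lambda+l)}=\frac1\Lambda\sum_{l=1}^\Lambda\frac1l-\frac1{\Lambda+1}\ge\frac{\ln\Lambda-1}\Lambda.\qquad∎$$

### B. Parts (a) and (c)

Let $C$ be a kernel on the path $1,\dots,n$. Take $\tau_i=\lfloor\alpha i+\beta\rfloor$, with $\alpha$ uniform on $[-1,1]$ and independent of $\beta$. For $k=|i-j|\ge1$, the entry $C_{ij}(u)$ vanishes unless $|u|<k$. By (21), each such $u$ equals $\tau_i-\tau_j$ with probability exactly $1/(2k)$. Averaging over $\tau$ gives

$$W(C)\ge e_0+\sum_{m\ge1}\frac{e_m}m,\qquad e_m:=\sum_{i-j=m}\hat C_{ij}(0).$$

The sequence $(e_m)$ has sum $S(C)$, and its Fourier transform is nonnegative because $\hat C(0)\succeq0$. For $n\ge3$, Lemma 3 yields

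$$\sigma(\text{path})\le\frac n{\ln n-1}.$$

By monotonicity, $\sigma(\text{two-way ring})\le\sigma(\text{path})$. A connected undirected graph has a walk with fewer than $2n$ steps that visits every node. First visit times inject its nodes into the path on $2n$ nodes without decreasing distances. This proves (c).

For the lower bounds we use the following construction. Let $q\ge2$ be an integer, and suppose the nodes of $U$ have distinct labels $z_i\in\mathbb Z^2$ with $\delta(j,i)\ge q\|z_i-z_j\|_1$. Put

$$\theta_i=\lfloor\alpha z_{i1}+\beta\rfloor+\lfloor\alpha'z_{i2}+\beta'\rfloor.$$

Here $\alpha,\alpha'$ are uniform on $[-(q-1),q-1]$, the offsets $\beta,\beta'$ are uniform on $[0,1)$, and all four are independent. Then $|\theta_i-\theta_j|\le(q-1)\|z_i-z_j\|_1<\delta(j,i)$. Conditioning on the variables of one coordinate and using (21) gives

$$p_{ij}\le\frac1{2(q-1)\|z_i-z_j\|_\infty}\qquad(i\ne j).\tag{24}$$

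On the two-way ring, take $q=\lceil\sqrt{\ln n}\rceil$ and $s=\lfloor n/(4q)\rfloor$. Choose $m=4s$ nodes spaced $q$ apart, and label them in order by the lattice points on the boundary of $[0,s]^2$.

Consider $\sum_{i\ne j}\|z_i-z_j\|_\infty^{-1}$. Pairs on a common side contribute at most $8(s+1)\ln(s+1)$. Pairs on opposite sides contribute $O(s)$. So do the remaining pairs, since $\sum_{k,l=1}^s1/\max\{k,l\}\le2s$. By (22) and (24),

$$\sigma(\text{two-way ring})\ge\frac m{1+(1+o(1))\ln n/(q-1)}=(1-o(1))\frac n{\ln n}.$$

This proves (a). ∎

### C. Part (b)

Let the edges be $i\to i+1$ modulo $n$. For $1\le k<n$ we have $\delta(j,j+k)=k$ and $\delta(j+k,j)=n-k$. The support condition in (4) thus reads

$$C_{j+k,j}(k-v)=0\quad\text{unless }1\le v\le n-1.\tag{25}$$

*Lower bound.* For $\alpha\ge1$ let $\ell(\alpha)=\lfloor(n-1)/\alpha\rfloor+1$. On the arc of $\ell(\alpha)$ nodes starting at node $s$, put

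$$\theta_{s+l}=l-\lfloor\alpha l+\beta\rfloor,\qquad0\le l<\ell(\alpha).$$

For two nodes $k$ steps apart along the arc, the shifts differ by $k-v$, where $1\le\lfloor\alpha k\rfloor\le v\le\lceil\alpha k\rceil\le n-1$. By (25), these shifts define a kernel $C^{\alpha,s}$. For $A>1$, mix the kernels:

$$C=\int_1^A\frac1{\ell(\alpha)}\sum_{s\in V}C^{\alpha,s}\,d\alpha.$$

Then

$$S(C)=n\int_1^A\ell(\alpha)\,d\alpha\ge n(n-1)\ln A,\qquad C_{ii}(0)=A-1.$$

For a fixed $\alpha$, at most $\ell(\alpha)$ arcs contain $j$ before $j+k$, and at most $\ell(\alpha)$ contain these nodes in the opposite order. Integrating (21) gives $C_{j+k,j}(u)\le\frac1k+\frac1{n-k}$ for every $u$. Hence $W(C)\le n(A+1+2\ln n)$. With $A=\ln n/\ln\ln n$,

$$\sigma\ge\frac{(n-1)\ln A}{A+1+2\ln n}=(1-o(1))\frac{n\ln\ln n}{2\ln n}.$$

*Upper bound.* Let $W(C)\le1$. Label the nodes $1,\dots,n$ and, with differences taken in $\mathbb Z$, define

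$$c(k,v)=\sum_{i-j=k}C_{ij}(k-v).$$

This function is even and has sum $S(C)$. By (25), it is supported on $(0,0)$ and $\pm\{1,\dots,n-1\}^2$. Also $0\le c(0,0)=\operatorname{tr}C(0)\le1$. Its Fourier transform at $(\xi,\omega)$ is

$$\sum_{i,j}e^{-\mathrm i(\xi+\omega)(i-j)}\hat C_{ij}(-\omega)\ge0.$$

Fix an integer $\mu\ge1$. Lemma 3 applies to $e_m=\sum_{k+\mu v=m}c(k,v)$ with $\Lambda=(\mu+1)n$, and gives

$$\frac{\ln n-1}{(\mu+1)n}\,S(C)\le1+\sum_{k,v\ge1}\frac{c(k,v)}{k+\mu v}.\tag{26}$$

To bound the last sum, let $A=\ln n>1$ and write

$$\frac1{k+\mu v}=\frac1{Ak+\mu v}+\frac1k\rho\Big(\frac vk\Big),\qquad\rho(\alpha)=\frac1{1+\mu\alpha}-\frac1{A+\mu\alpha}.\tag{27}$$

For $k\ge1$, consider the polynomial $F_k(z)=\sum_vc(k,v)z^v$. On the unit circle,

$$|F_k(z)|\le\sum_{i-j=k}\sqrt{C_{ii}(0)C_{jj}(0)}\le\operatorname{tr}C(0)\le1.$$

Hence $|c(k,v)|\le1$, and $|F_k|\le1$ on the unit disc by the maximum principle. The first term of (27) therefore contributes

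$$\sum_{k=1}^{n-1}\int_0^1s^{Ak-1}F_k(s^\mu)\,ds\le\sum_{k=1}^{n-1}\frac1{Ak}\le2.\tag{28}$$

For the second term, take $\tau_i=i-\lfloor\alpha i+\beta\rfloor$ in $W(C)\le1$ and average over $\beta$. By (21),

$$c(0,0)+2\sum_{k,v\ge1}c(k,v)\chi(\alpha k-v)\le1.$$

On $[0,\infty)$, the function $\rho$ is nonnegative and has integral $(\ln A)/\mu$. Thus

$$\sum_{k,v\ge1}c(k,v)\int_0^\infty\rho(\alpha)\chi(\alpha k-v)\,d\alpha\le\frac{\ln A}{2\mu}.\tag{29}$$

The integral equals $\frac1k\int_{-1}^1\chi(x)\rho\big(\frac{v+x}k\big)\,dx$. We have $|\rho''(\alpha)|\le2\mu^2(1+\mu\alpha)^{-3}$, and $\chi$ is a probability density with mean zero and variance $1/6$. By Taylor's theorem, the integral differs from $\frac1k\rho(v/k)$ by at most

$$\frac{\mu^2}{6(k+\mu(v-1))^3}\le\frac{\mu^2}{6(k+v-1)^3}.$$

These errors sum over $k,v\ge1$ to less than $\mu^2$. Since $|c(k,v)|\le1$, combining (26)–(29) gives

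$$\frac{\ln n-1}{(\mu+1)n}\,\sigma\le\frac{\ln\ln n}{2\mu}+\mu^2+3.$$

Hence $\limsup_n\sigma\ln n/(n\ln\ln n)\le(\mu+1)/(2\mu)$. Letting $\mu\to\infty$ proves (b). ∎

### D. Part (d)

The polynomial $\mathbf 1^T\hat C(\omega)\mathbf 1$ is nonnegative and has degree at most $D-1$. Its constant coefficient is at most $W(C)$, as $\tau=0$ shows. By (23), $\sigma\le D$.

For the lower bound, take a shortest directed path $u_0,\dots,u_D$ that realizes the diameter. Let $U$ consist of its $m=\lfloor D/2\rfloor+1$ nodes of even index. Put $\theta_{u_{2l}}=\lfloor\alpha l+\beta\rfloor$, with $\alpha$ uniform on $[0,1]$. From $u_{2l}$ to $u_{2(l+k)}$, the shift increases by a number in $[0,k]$, while the distance is $2k$. So the shifts are admissible in both directions, and (21) gives $p_{ij}\le1/k$ for this pair. By (22),

$$\sigma\ge\frac{m^2}{m+2\sum_{k=1}^{m-1}(m-k)/k}\ge\frac m{1+2\ln m}\ge\frac D{2+4\ln D}.$$

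On the grid $\{0,\dots,s-1\}^2$, let $U$ be the $m^2$ nodes with even coordinates, where now $m=\lceil s/2\rceil$. Label each by half its coordinates, and apply (24) with $q=2$. At most $8k$ labels lie at sup-distance $k$ from a given label, so $\sum_jp_{ij}\le4m$. Then (22) gives $\sigma\ge m/4\ge D/16$. ∎

## IX. Conclusions and Future Work

On every strongly connected directed graph, the optimal dimension-free error in the Euclidean setting is $(1+o(1))R\sqrt{2\Gamma/T}$, and a dual averaging method attains it. When only the Lipschitz constant of the average is known, the network multiplies the number of rounds by $\sigma(G)$. We found this factor asymptotically for the path and for both rings, where it is of smaller order than the diameter.

Several questions remain. The optimal method needs the graph, forwards the subgradients of all nodes, and takes its weights from a program with exponentially many constraints. We do not know whether push-sum messages can attain the same constant. The bound (13) requires $T\ge n^5\kappa^{10}D^3$, a threshold we have not optimized. Exact constants for other norms, for fixed dimension and for time-varying graphs are not addressed here.

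## Appendix

*Proof of Lemma 1:* Let $\Psi_k(z)=\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi(x)/a_k\}$ and $s_k=\sum_{l\le k}\bar g_l$. The function $\Psi_k$ is concave, and its gradient $\Pi(\cdot,a_k)$ is $a_k$-Lipschitz. Expanding at $z=s_{k-1}+\tilde g_k$ gives

$$\Psi_k(s_k)\ge\Psi_k(z)+\langle\bar g_k-\tilde g_k,c_k\rangle-\frac{a_k}2\|\bar g_k-\tilde g_k\|_*^2,$$

$$\Psi_k(s_{k-1})\le\Psi_k(z)-\langle\tilde g_k,c_k\rangle.$$

Subtract and sum over $k$. Since $\psi\ge0$, we have $\Psi_k\ge\Psi_{k-1}$ and $\Psi_1(0)\ge0$. Therefore

$$\sum_k\langle\bar g_k,c_k\rangle\le\Psi_K(s_K)+\sum_k\frac{a_k}2\|\bar g_k-\tilde g_k\|_*^2.$$

Finally, $\Psi_K(s_K)\le\langle s_K,x^*\rangle+\psi(x^*)/a_K$. ∎

*Proof of Proposition 1:* We follow the decomposition of [1], [2]. Let $\varepsilon=1/(16\kappa^2)$ and $a_k=R/(L_0\sqrt{2k})$. Since $P^{Bs}-\pi\mathbf 1^T=(P^B-\pi\mathbf 1^T)^s$, we have $|[P^{Bs}]_{ij}-\pi_i|\le\varepsilon^s\pi_i$ for $s\ge1$. As $w(k)=P^{B(k-1)}\mathbf 1$, it follows that for $1\le s<k$,

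$$\Big|\frac{[P^{Bs}]_{ij}}{w_i(k)}-\frac1n\Big|\le\frac{2\varepsilon^s}{n(1-\varepsilon)}.$$

Put $\bar g_k=\frac1n\sum_ig_i(k)$ and $c_k=\Pi(\sum_{l<k}\bar g_l,a_k)$. Because $z(k)=\sum_{l<k}P^{B(k-l)}g(l)$, the Lipschitz bound for $\Pi$ gives

$$\|x_i(k)-c_k\|\le\frac{2\varepsilon La_k}{(1-\varepsilon)^2}\le\frac{L_0^2a_k}{6L}.$$

Convexity and the local Lipschitz bounds give

$$f(x_j(k))-f(x^*)\le\langle\bar g_k,c_k-x^*\rangle+3L\max_i\|x_i(k)-c_k\|.$$

After $T$ rounds there are $K=\lfloor T/B\rfloor+1$ iterates. Apply Lemma 1 with $\tilde g_k=0$, using $\|\bar g_k\|_*\le L_0$ from (3). Then

$$K\big(f(\hat x_j)-f(x^*)\big)\le\frac{R^2}{a_K}+L_0^2\sum_{k=1}^Ka_k\le RL_0\sqrt{8K}.$$

The result follows because $K>T/B$. ∎
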